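# A Short Proof of Interpolation in Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabbay, Pearce and Valverde proved that equilibrium logic has interpolation, in a strong form for open world entailment and a weaker form for closed world entailment. Their theorem covers all propositional formulas, and all first-order premises whose equilibrium models are definable. It rests on interpolation theorems of Maksimova and Ono for the logic of here-and-there. We give one short proof of all these cases that uses no non-classical interpolation theorem. The propositional case needs only truth tables, and the first-order case only Craig's theorem for classical logic. The key observation is that where excluded middle fails, implying excluded middle behaves as classical negation. For closed world entailment from a premise that has an equilibrium model, we also obtain an interpolant by plain substitution, without assuming definability, provided the conclusion has no new function symbols of positive arity.

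## 1. Introduction

An interpolant for an inference from $\alpha$ to $\beta$ is a formula that follows from $\alpha$, yields $\beta$, and uses only the vocabulary common to both. Interpolants always exist in classical logic (Craig, 1957), and they have many uses in knowledge representation (Jung, Koopmann, & Knorr, 2025). This note concerns *equilibrium logic* (Pearce, 2006), the non-monotonic logic underlying answer set programming (ASP).

Equilibrium logic selects certain minimal models of the monotonic logic of *here-and-there*. Write $\mathrel{|\!\sim}$ and $\models$ for the consequence relations of the two logics. Given $\alpha\mathrel{|\!\sim}\beta$, one may ask for a formula $\gamma$ in the common vocabulary such that

$$\alpha\mathrel{|\!\sim}\gamma\quad\&\quad\gamma\models\beta, \tag{1}$$

or only such that

$$\alpha\mathrel{|\!\sim}\gamma\quad\&\quad\gamma\mathrel{|\!\sim}\beta. \tag{2}$$

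Gabbay, Pearce and Valverde (2011) proved (1) for *open world* entailment, where predicates absent from $\alpha$ are unconstrained. They proved a sharpened form of (2) for *closed world* entailment, where such predicates are empty. Both results hold for all propositional formulas (their Propositions 7 and 8), and for first-order sentences when the equilibrium models of $\alpha$ are definable (their Propositions 9 and 10). Together these four statements form Theorem 1 below.

The original proof defines the equilibrium models by a formula and then appeals to interpolation for here-and-there, which is where the work lies. For propositional logic it uses a theorem of Maksimova (1977). For first-order logic it uses a theorem of Ono (1983), results of Maksimova (1997) on adding equality axioms, and an elimination of function symbols.

We use none of these. We describe the intended models of $\alpha$ in classical logic, take a classical interpolant, and translate it back. Heuer and Wernhard (2024) followed this plan for logic programs, translating back through a clausal normal form. Our contribution is a direct translation that applies to every classical sentence. Let $\tau$ be the law of excluded middle for the shared predicates. Where $\tau$ holds, the logic is already classical. Where $\tau$ fails, $\varphi\to\tau$ is true exactly when $\varphi$ is not, so classical negation is available there too. Quantifiers, equality and function symbols need no separate treatment.

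Section 3 contains the proof. Sections 4 and 5, on which it does not depend, treat safe formulas and answer set entailment.

## 2. Logical Preliminaries

Languages are finite and may contain predicates, constants and function symbols. Equality and $\bot$ are logical symbols. We put $\neg\varphi=\varphi\to\bot$ and $\top=\neg\bot$, and write $\mathcal L(\varphi)$ for the set of non-logical symbols in $\varphi$. In the *propositional* case there are only nullary predicates, and we omit quantifiers, equality and the universe.

### 2.1 The Logic of Here-and-There

A *structure* is a triple $M=\langle U,H,T\rangle$. The universe $U$ is a non-empty domain with an interpretation of the constants and function symbols, and $H\subseteq T$ are sets of atoms $p(\mathbf d)$ over the domain. We call $M$ *total* if $H=T$, and put $M^t=\langle U,T,T\rangle$. Satisfaction is defined as follows.

- An atom is true in $M$ if its value lies in $H$. Equality is identity, and $\bot$ is false.
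- The clauses for $\wedge,\vee,\forall,\exists$ are the classical ones.
- $M\models\varphi\to\psi$ iff each of $M$ and $M^t$ satisfies $\psi$ if it satisfies $\varphi$.

On total structures this is classical satisfaction. Induction gives *persistence*: $M\models\varphi$ implies $M^t\models\varphi$. Hence

$$M\models\neg\varphi\iff M^t\not\models\varphi,\qquad\quad M\models\neg\neg\varphi\iff M^t\models\varphi. \tag{3}$$

This is the usual two-world Kripke semantics of $\mathbf{HT}$ and of its quantified version $\mathbf{QHT}^s_=$. We write $\varphi\models\psi$ if every model of $\varphi$ satisfies $\psi$. Gabbay et al. (2011) use this interchangeably with derivability, by the completeness theorem of Lifschitz, Pearce and Valverde (2007). Our arguments are purely semantic.

### 2.2 Classical Descriptions and Interpolation

Let $\mathcal L^2$ be $\mathcal L$ with each predicate $p$ replaced by two copies $p^h$ and $p^t$. Reading these as the extensions of $p$ in $H$ and $T$, an $\mathcal L$-structure is the same thing as a classical $\mathcal L^2$-model of

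$$\iota_{\mathcal L}=\bigwedge_{p\in\mathcal L}\forall\mathbf x\,\bigl(p^h(\mathbf x)\to p^t(\mathbf x)\bigr).$$

We write $\models_c$ for classical satisfaction and consequence in such languages.

The satisfaction clauses above are themselves first-order. Let $\varphi^t$ result from replacing each $p$ in $\varphi$ by $p^t$. Let $\varphi^h$ result from replacing each $p$ by $p^h$, except that $(\varphi\to\psi)^h=(\varphi^h\to\psi^h)\wedge(\varphi^t\to\psi^t)$. Transcribing the clauses gives

$$M\models\varphi\iff M\models_c\varphi^h. \tag{4}$$

The only external result we use is the following (Craig, 1957; see Chang & Keisler, 1990, Theorem 2.2.20).

**Proposition 1 (Craig)** *In classical logic with equality, let $\kappa$ be a sentence of a language $A$ and $\lambda$ a sentence of a language $B$. If $\kappa\models_c\lambda$, there is a sentence $\theta$ of $A\cap B$ with $\kappa\models_c\theta$ and $\theta\models_c\lambda$.*

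In the propositional case this is immediate. Restrict each valuation satisfying $\kappa$ to $A\cap B$, write it as a conjunction of literals, and let $\theta$ be the disjunction of the results. This $\theta$ depends only on $\kappa$ and $A\cap B$.

### 2.3 Equilibrium Logic

An *equilibrium model* of $\alpha$ is a total model $\langle U,T,T\rangle$ of $\alpha$ such that no $\langle U,H,T\rangle$ with $H\subsetneq T$ satisfies $\alpha$. The sentence $\alpha$ is *coherent* if it has one. Its equilibrium models are *definable* if some $\mathcal L(\alpha)$-sentence has as its $\mathcal L(\alpha)$-models exactly the equilibrium models of $\alpha$ in that language.

**Definition 1 (Equilibrium entailment)** *Let $\mathcal L=\mathcal L(\alpha)\cup\mathcal L(\beta)$. If $\alpha$ is coherent, then:*

- *$\alpha\mathrel{|\!\sim}_{cw}\beta$ means that $\beta$ holds in every equilibrium model of $\alpha$ in $\mathcal L$;*
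- *$\alpha\mathrel{|\!\sim}_{ow}\beta$ means that $\beta$ holds in every expansion to $\mathcal L$, total or not, of an equilibrium model of $\alpha$ in $\mathcal L(\alpha)$.*

*If $\alpha$ is incoherent, both mean $\alpha\models\beta$.*

When $\mathcal L(\beta)\subseteq\mathcal L(\alpha)$ the two relations agree and we omit the subscript.

**Lemma 1** *A structure for a language containing $\mathcal L(\alpha)$ is an equilibrium model of $\alpha$ iff its $\mathcal L(\alpha)$-reduct is one and all predicates outside $\mathcal L(\alpha)$ are empty in $T$.*

*Proof.* The truth of $\alpha$ depends only on the reduct. So in a total model, any atom of another predicate can be deleted from $H$ to give a smaller model. If there are no such atoms, the structure and its reduct have the same $T$, and the two equilibrium conditions coincide. □

## 3. Interpolation in Propositional and Quantified Equilibrium Logic

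For a language $S$, let

$$\tau_S=\bigwedge_{p\in S}\forall\mathbf x\,\bigl(p(\mathbf x)\vee\neg p(\mathbf x)\bigr).$$

By (3), an $S$-structure satisfies $\tau_S$ iff it is total. The next lemma translates classical sentences back into here-and-there.

**Lemma 2** *For every classical $S^2$-sentence $\theta$ there is an $S$-sentence $\gamma$ such that, for all $S$-structures $M$,*

$$M\models\gamma\iff M\models_c\theta\ \text{ and }\ M^t\models_c\theta.$$

*Proof.* Put $\tau=\tau_S$. If $M$ is not total, then $\tau$ is false in $M$ and true in $M^t$. So for every $\varphi$,

$$M\models\varphi\to\tau\iff M\not\models\varphi. \tag{5}$$

Write $\theta$ using only $\bot,\neg,\wedge,\exists$. Form $\theta_1$ by replacing $p^h$ by $p$, $p^t$ by $\neg\neg p$, and each negation $\neg\varphi$ of $\theta$ by $\varphi\to\tau$. By (3), (5) and induction, a non-total $M$ satisfies $\theta_1$ iff $M\models_c\theta$.

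Form $\theta_0$ by erasing the superscripts in $\theta$. By (3), any $M$ satisfies $\neg\neg\theta_0$ iff $M^t\models_c\theta$. Now take

$$\gamma=(\tau\vee\theta_1)\wedge\neg\neg\theta_0 .$$

If $M$ is not total, the two conjuncts express the two required conditions. If $M$ is total, the first conjunct is true, and the two conditions coincide because $M=M^t$. □

By taking reducts, the lemma also applies to structures for any language containing $S$. Given sentences $\alpha$ and $\beta$, we now fix the notation

$$S=\mathcal L(\alpha)\cap\mathcal L(\beta),\qquad\quad \nu=\bigwedge_{p\in\mathcal L(\beta)\setminus\mathcal L(\alpha)}\forall\mathbf x\,\neg p(\mathbf x).$$

Thus $\nu$ says that the new predicates of $\beta$ are empty in $T$.

**Theorem 1 (Interpolation)** *Suppose that $\alpha$ and $\beta$ are propositional, or that they are first-order sentences and the equilibrium models of $\alpha$ are definable.*

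*(a) If $\alpha\mathrel{|\!\sim}_{ow}\beta$, there is an $S$-sentence $\gamma$ with $\alpha\mathrel{|\!\sim}\gamma$ and $\gamma\models\beta$.*

*(b) If $\alpha\mathrel{|\!\sim}_{cw}\beta$, there is an $S$-sentence $\gamma$ with $\alpha\mathrel{|\!\sim}\gamma$, $\gamma\wedge\nu\models\beta$ and $\gamma\mathrel{|\!\sim}_{cw}\beta$.*

*In the propositional case $\gamma$ is propositional and can be chosen to depend only on $\alpha$ and $S$.*

*Proof.* **Step 1: a classical entailment.** Let $\mathcal K$ consist of the equilibrium models of $\alpha$ in $\mathcal L(\alpha)$ if $\alpha$ is coherent, and of all its $\mathcal L(\alpha)$-models otherwise. In either case $M\in\mathcal K$ implies $M^t\in\mathcal K$.

Moreover, $\mathcal K$ is the class of classical models of some $\mathcal L(\alpha)^2$-sentence $\kappa$. In the propositional case this holds because $\mathcal K$ is a set of valuations of finitely many atoms. Otherwise $\mathcal K$ is defined by a sentence $\delta$, where $\delta=\alpha$ if $\alpha$ is incoherent, and we take $\kappa=\iota_{\mathcal L(\alpha)}\wedge\delta^h$.

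Let $\rho=\nu$ if we are in part (b) and $\alpha$ is coherent, and let $\rho=\top$ otherwise. By Definition 1 and Lemma 1, the assumed entailment says that any expansion of a member of $\mathcal K$ that satisfies $\rho$ also satisfies $\beta$. By (4), this is

$$\kappa\ \models_c\ (\iota_{\mathcal L(\beta)}\wedge\rho^h)\to\beta^h. \tag{6}$$

**Step 2: the interpolant.** Proposition 1 gives an $S^2$-sentence $\theta$ interpolating (6). Let $\gamma$ be its translation by Lemma 2.

If $M\in\mathcal K$, then both $M$ and $M^t$ satisfy $\kappa$, hence $\theta$, and so $M\models\gamma$. Thus $\alpha\mathrel{|\!\sim}\gamma$.

If an $\mathcal L(\beta)$-structure satisfies $\gamma\wedge\rho$, then it classically satisfies $\theta$, $\iota_{\mathcal L(\beta)}$ and $\rho^h$, hence $\beta^h$. Thus $\gamma\wedge\rho\models\beta$.

This proves (a). It also proves (b) for incoherent $\alpha$, since then $\gamma\models\beta$, which implies both $\gamma\wedge\nu\models\beta$ and $\gamma\mathrel{|\!\sim}_{cw}\beta$.

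**Step 3: part (b) for coherent $\alpha$.** Replace $\gamma$ by $\gamma\wedge\tau_S$. Equilibrium models are total, so we still have $\alpha\mathrel{|\!\sim}\gamma$ and $\gamma\wedge\nu\models\beta$. Every $S$-model of $\gamma$ is now total, and is therefore an equilibrium model of $\gamma$. One exists because $\alpha$ is coherent, so $\gamma$ is coherent. By Lemma 1, the equilibrium models of $\gamma$ in $\mathcal L(\beta)$ satisfy $\nu$, and hence $\beta$. Thus $\gamma\mathrel{|\!\sim}_{cw}\beta$.

In the propositional case, $\theta$ depends only on $\kappa$ and $S$, which gives the last assertion. □

If $\beta$ has no new predicates, then $\nu=\top$ and (b) gives the strong form (1). This includes Corollary 1 of Gabbay et al. (2011). Taking $\mathcal K$ to be all models of an arbitrary sentence, with $\rho=\top$, Steps 1 and 2 also prove interpolation for $\mathbf{HT}$ and $\mathbf{QHT}^s_=$ themselves.

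Step 3 settles a point left implicit in the original proof: an arbitrary here-and-there interpolant may be incoherent. For $\alpha=p$ and $\beta=\neg\neg p\wedge\neg q$, the formula $\gamma=\neg\neg p$ satisfies $\alpha\models\gamma$ and $\gamma\wedge\neg q\models\beta$. But $\gamma$ has no equilibrium model and $\gamma\not\models\beta$, so $\gamma\mathrel{|\!\sim}_{cw}\beta$ fails.

## 4. An Illustration: Safe Formulas

Gabbay et al. (2011, Theorem 3) apply their result to safe sentences, whose equilibrium models are known to be definable (Cabalar, Pearce, & Valverde, 2009). To keep this application self-contained we include a proof of definability. It follows the argument of Lee, Lifschitz and Palla (2008) and of Lee and Meng (2011).

Consider quantifier-free formulas that are function-free, with constants allowed. Two sets of variables are defined by the following table.

| $\varphi$ | $\mathrm{RV}(\varphi)$ | $\mathrm{NSS}(\varphi)$ |
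|---|---|---|
| equality of two variables | $\varnothing$ | its variables |
| any other atom, or $\bot$ | its variables | its variables |
| $\psi\wedge\chi$ | $\mathrm{RV}(\psi)\cup\mathrm{RV}(\chi)$ | $\mathrm{NSS}(\psi)\cup\mathrm{NSS}(\chi)$ |
| $\psi\vee\chi$ | $\mathrm{RV}(\psi)\cap\mathrm{RV}(\chi)$ | $\mathrm{NSS}(\psi)\cup\mathrm{NSS}(\chi)$ |
| $\psi\to\chi$ | $\varnothing$ | $\mathrm{NSS}(\chi)\setminus\mathrm{RV}(\psi)$ |

A function-free prenex sentence is *semi-safe* if its matrix has empty NSS. *Safe* sentences are semi-safe sentences that meet a further condition, which we do not need.

**Proposition 2** *If $\alpha$ is a function-free, prenex, semi-safe sentence, its equilibrium models are definable. Hence Theorem 1 applies to $\alpha$ and any sentence $\beta$.*

*Proof.* Let $A$ be the finite set of ground atoms formed from the predicates and constants of $\alpha$. For $X\subseteq A$, let $X^U$ be the set of their values in a universe $U$. Call an element *named* if it is the value of a constant of $\alpha$.

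Let $N=\langle U,T,T\rangle$ be an $\mathcal L(\alpha)$-model of $\alpha$, and put $M=\langle U,T\cap A^U,T\rangle$. For quantifier-free $\varphi$ and any assignment, induction shows:

1. If $M\models\varphi$, the variables in $\mathrm{RV}(\varphi)$ have named values.
2. If $N\models\varphi$ and the variables in $\mathrm{NSS}(\varphi)$ have named values, then $M\models\varphi$.

The only step that is not immediate is (2) for $\varphi=\psi\to\chi$. Suppose $M\models\psi$. By (1) and the hypothesis, all variables in $\mathrm{NSS}(\chi)$ have named values. By persistence $N\models\psi$, so $N\models\chi$, and by induction $M\models\chi$. Together with $N\models\varphi$, this gives $M\models\varphi$.

By (2), every assignment satisfying the matrix of $\alpha$ in $N$ satisfies it in $M$. Hence $M\models\alpha$. Consequently $N$ is an equilibrium model iff $T\subseteq A^U$ and there is no $X\subseteq A$ with $X^U\subsetneq T$ and $\langle U,X^U,T\rangle\models\alpha$.

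There are finitely many sets $X$, and $p(\mathbf x)\in X^U$ is expressed by $\bigvee_{p(\mathbf c)\in X}\mathbf x=\mathbf c$. Substituting this formula for $p^h(\mathbf x)$, and $p$ for $p^t$, in $\alpha^h$ expresses $\langle U,X^U,T\rangle\models\alpha$. So the whole condition is expressed on total structures by an $\mathcal L(\alpha)$-sentence $\varepsilon$. The sentence $\tau_{\mathcal L(\alpha)}\wedge\alpha\wedge\varepsilon$ defines the equilibrium models. □

## 5. Interpolation in Answer Set Semantics

Gabbay et al. (2011) identify sceptical answer set entailment with $\mathrel{|\!\sim}_{cw}$ for coherent premises. For the queries usual in this setting, neither Craig's theorem nor definability is needed.

**Proposition 3** *Let $\alpha$ be any coherent sentence with $\alpha\mathrel{|\!\sim}_{cw}\beta$, and suppose that every function symbol of positive arity in $\beta$ occurs in $\alpha$. Form $\beta_0(\mathbf y)$ from $\beta$ by replacing the atoms of predicates outside $\mathcal L(\alpha)$ by $\bot$, and the constants outside $\mathcal L(\alpha)$ by fresh variables $\mathbf y$. Then*

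$$\gamma=\tau_S\wedge\forall\mathbf y\,\beta_0(\mathbf y)$$

*has all the properties in Theorem 1(b).*

*Proof.* An expansion of an $S$-structure $M$ to $\mathcal L(\beta)$ that satisfies $\nu$ is determined by the values $\mathbf d$ of the new constants. It satisfies $\beta$ iff $M\models\beta_0(\mathbf d)$. Hence $\gamma\wedge\nu\models\beta$, and $\alpha\mathrel{|\!\sim}\gamma$ by Lemma 1. Step 3 of the proof of Theorem 1, which does not use definability, gives $\gamma\mathrel{|\!\sim}_{cw}\beta$. □

The restriction on function symbols cannot simply be dropped, and neither can definability in Theorem 1. Let $\alpha$ be

$$r(c)\wedge\forall x\,\bigl(r(x)\to r(s(x))\bigr)\wedge\forall x\,\neg\neg r(x)\wedge\exists x\,\bigl(s(x)=c\bigr).$$

In its equilibrium models $r$ holds everywhere and every element is reached from $c$ by $s$. They are therefore exactly the finite cycles. Let $\beta$ say that a new unary function $f$ is surjective if it is injective. Then $\alpha$ entails $\beta$ in both senses, and $S$ is empty.

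An $S$-sentence $\gamma$ with $\alpha\mathrel{|\!\sim}\gamma$ holds in all finite domains, and so by compactness in an infinite one. Interpreting $f$ there by an injection that is not onto gives an equilibrium model of $\gamma$ in which $\beta$ fails. So neither (1) nor (2) can be satisfied.

## 6. Literature and Related Work

Theorem 1, apart from the uniformity of the propositional interpolant, is due to Gabbay et al. (2011). The use of a definition of the equilibrium models and of the formula $\nu$ is also theirs. Amir (2002) had earlier studied interpolation for ASP over a classical base logic. Gabbay and Schlechta (2010) give a semantic argument for form (2) in propositional equilibrium logic.

The encoding of Section 2.2 is standard (Pearce, Tompits, & Woltran, 2001). The closest earlier use of it is that of Heuer and Wernhard (2024). They interpolate between encoded logic programs classically, conjoin the result with its "there" copy, and decode. Our conjunct $\neg\neg\theta_0$ is their second step. Their decoding passes through conjunctive normal form and applies to universal sentences without equality, so they need a refinement of Craig's theorem and a condition on function symbols. Wernhard (2026a, 2026b) develops the method for propositional $\mathbf{HT}$ through an auxiliary logic with a "not here" operator. Equivalence (5) lets $\mathbf{HT}$ simulate that operator on non-total structures, so we need neither the auxiliary logic nor a clausal form.

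In the propositional case, the existence claim of Lemma 2 follows from Cabalar and Ferraris (2007). Reading $\varphi\to\tau$ as a negation is an old device, familiar from minimal logic and from Friedman's (1978) translation. We have not found it used for the present purpose.

There are other routes to interpolation in the monotonic logic. Baaz and Veith (1999) construct uniform interpolants for $\mathbf{HT}$ by substitution. Baaz and Lolic (2020) lift propositional interpolation to first-order finitely-valued logics by Skolemisation, Herbrand expansion and elimination of terms.

## 7. Conclusions

We have derived both forms of interpolation for equilibrium logic from classical interpolation and the single translation $\theta\mapsto(\tau\vee\theta_1)\wedge\neg\neg\theta_0$. The argument covers all propositional premises and all first-order premises with definable equilibrium models, whether coherent or not. The interpolants are general formulas, and we make no claim that they are disjunctive programs.
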